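# Sharp Bounds on the Posterior Fréchet Variance of Generative Models via the Wasserstein Information Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model with uncertain parameters predicts a random probability measure, whose spread is measured by its Fréchet variance in the 2-Wasserstein metric. Ryu, Cho and Lopez bounded this variance by the parameter sensitivity of the transport map, for narrow Gaussian posteriors. Already in the plane, their bound can be too large by an arbitrary factor. We prove that, for every strongly log-concave posterior, the Fréchet variance is at most $\min\{\mathcal E_G,\frac{\pi^2}{4}\mathcal E_H\}$, with no remainder. Here $\mathcal E_G$ is the posterior average of their sensitivity, and $\mathcal E_H\le \mathcal E_G$ is the same average for the Wasserstein information matrix, which depends only on the predicted distributions. This is the best dimension-free bound in these two quantities. In particular, the constant $\pi^2/4$ is optimal, even for models that are affine in their parameters. The optimal constant is $2$ for Gaussian outputs and $1$ for scalar outputs. We also determine the exact leading term of the Fréchet variance for narrow posteriors, in every output dimension.

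## 1 Introduction

When the outcome of an experiment is a distribution, deciding which experiment to run next requires a measure of uncertainty about distributions. Ryu, Cho and Lopez [1] use the posterior Fréchet variance $V_F$ for this purpose. Their main theorem bounds $V_F$ through a sensitivity matrix $G$, whose trace is the diagonal of their transport Neural Tangent Kernel (tNTK).

That theorem has two limitations. It concerns narrow Gaussian posteriors, with a remainder that grows with the number of parameters. Moreover, $G$ counts all motion of the generated samples, including motion that leaves their distribution unchanged. Tightness is therefore established only for increasing maps on the line. The authors suggest, as future work, projecting this motion out. The projection yields the Wasserstein information matrix $H$ of Li and Zhao [2]; see also [3] for the distinction between $G$ and $H$.

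One might expect the Gaussian Poincaré inequality to carry over to $H$ with its usual constant $1$. However, a multi-parameter family of measures generally cannot be realized by particles that move at minimal speed in all parameter directions at once [4, 5]. We show that the constant $1$ fails in the plane, and that the correct universal constant is $\pi^2/4$.

Our upper bound adapts the Gaussian rotation argument of Maurey and Pisier [6]. For real-valued functions, that argument loses a constant factor in the variance. Our main contribution is that it loses nothing in Wasserstein space. The extremal models build on the realization of compact Lie groups as quotients of Hilbert space by Terng and Thorbergsson [7], and on Zolotov's almost isometric embeddings of finite subsets of spheres into Wasserstein spaces [8]. Those results concern pairwise distances. We construct a model that is affine in its parameters, bound its information matrix, and exclude every competing barycenter in the ambient space.

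We first fix notation (Section 2) and separate the visible and invisible parts of the sensitivity (Section 3). We then state the optimal bound, the exact small-variance expansion, and the constants for scalar and Gaussian outputs (Section 4). All proofs are in the appendix.

## 2 Background

### 2.1 Transport-based models

We fix the conditioning input and omit it from the notation. A *model* consists of a Borel probability measure $\nu$ on a Euclidean space and maps $T_\theta\in L^2(\nu):=L^2(\nu;\mathbb R^d)$, indexed by $\theta\in\mathbb R^p$. It predicts $\mu_\theta=T_\theta\#\nu$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and $|\cdot|$ for Euclidean norms. We repeatedly use $W_2(Z\#\nu,Z'\#\nu)\le\|Z-Z'\|$.

Throughout, **we assume that $\theta\mapsto T_\theta$ is locally Lipschitz into $L^2(\nu)$.** By Rademacher's theorem for Hilbert-valued maps, it has a Fréchet derivative $J_\theta:\mathbb R^p\to L^2(\nu)$ at almost every $\theta$. The sensitivity matrix and the posterior Fréchet variance are

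$$G_\theta=J_\theta^*J_\theta,\qquad V_F=\inf_{\rho\in\mathcal P_2(\mathbb R^d)}\mathbb E\,W_2^2(\mu_\theta,\rho),$$

where the expectation is over the posterior law of $\theta$.

**The sensitivity bound.** Under a $C^2$ hypothesis with square-integrable bounds, Theorem 1 of [1] states that

$$V_F\le \operatorname{Tr}(G_{\hat\theta}\Sigma)+C\|\Sigma\|_{\rm op}^{3/2}\qquad\text{for }\theta\sim\mathcal N(\hat\theta,\Sigma),\quad\|\Sigma\|_{\rm op}<1. \tag{1}$$

That hypothesis implies that $J_\theta$ exists everywhere and that, for some $\kappa<\infty$,

$$\|J_\theta-J_{\theta'}\|_{\rm op}\le\kappa|\theta-\theta'|. \tag{2}$$

**Posteriors.** For positive definite $\Sigma$, we call a posterior *$\Sigma$-log-concave* if it has a density $e^{-\Psi}$ with $\Psi(\theta)-\frac12\theta^\top\Sigma^{-1}\theta$ convex. This includes $\mathcal N(\hat\theta,\Sigma)$. It also includes the exact posterior for a Gaussian prior of covariance $\Sigma$ and a log-concave likelihood.

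### 2.2 The Wasserstein information matrix

For $Z\in L^2(\nu)$, let $\Pi_Z$ be the orthogonal projection onto the closure of $\{\nabla\phi\circ Z:\phi\in C_c^\infty(\mathbb R^d)\}$. Write $\Pi_\theta=\Pi_{T_\theta}$ and define

$$H_\theta=J_\theta^*\Pi_\theta J_\theta.$$

Since $\partial_h\int\phi\,d\mu_\theta=\langle\nabla\phi\circ T_\theta,J_\theta h\rangle$, we have

$$h^\top H_\theta h=\sup_{\phi\in C_c^\infty}\Big\{2\,\partial_h\!\int\phi\,d\mu_\theta-\int|\nabla\phi|^2d\mu_\theta\Big\}.$$

Thus $H_\theta$ is determined by the family of distributions alone. Countably many $\phi$ suffice in the supremum, so $H_\theta$ is measurable in $\theta$.

## 3 Decomposition of the Parameter Sensitivity

By orthogonality,

$$h^\top G_\theta h=h^\top H_\theta h+\|(I-\Pi_\theta)J_\theta h\|^2,$$

so $0\preceq H_\theta\preceq G_\theta$. For diffeomorphisms, this is the Helmholtz decomposition used in [1, Appendix B.3]. The second term is invisible to smooth test functions, and it can dominate the first.

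**Two-dimensional example.** Let $\nu=\mathcal N(0,I_2)$, $\theta\sim\mathcal N(0,\sigma^2)$ and $T_\theta(y)=R_{\omega\theta}\,y+\theta e_1$, where $R_\alpha$ is rotation by $\alpha$. Then $\mu_\theta=\mathcal N(\theta e_1,I_2)$, and

$$V_F=\sigma^2,\qquad H_\theta=1,\qquad G_\theta=1+2\omega^2.$$

The leading term of (1) is too large by the factor $1+2\omega^2$, while $H_\theta$ gives the exact answer.

## 4 Sharp Bounds on the Fréchet Variance

### 4.1 An optimal bound at every posterior scale

Define

$$\mathcal E_G=\mathbb E\operatorname{Tr}(G_\theta\Sigma),\qquad \mathcal E_H=\mathbb E\operatorname{Tr}(H_\theta\Sigma).$$

**Theorem 1 (Optimal bound on the posterior Fréchet variance).**

*(a) For every model and every $\Sigma$-log-concave posterior,*

$$V_F\le\min\Big\{\mathcal E_G,\ \frac{\pi^2}{4}\,\mathcal E_H\Big\}. \tag{3}$$

*(b) Let $a,b>0$. The supremum of $V_F$, over all dimensions $p,d$ and all such models and posteriors with $\mathcal E_H\le a$ and $\mathcal E_G\le b$, equals $\min\{b,\frac{\pi^2}{4}a\}$. The supremum is unchanged if $T_\theta$ is required to be affine in $\theta$ and the posterior to be an isotropic Gaussian.*

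See Appendices B and C for the proof. Part (b) shows that no dimension-free bound that is nondecreasing in $\mathcal E_G$ and $\mathcal E_H$ can improve on (3). This remains so for affine parameter dependence, which is the dependence on a linear last layer.

The first bound in (3) already implies (1). Indeed, under (2) and $\theta\sim\mathcal N(\hat\theta,\Sigma)$, we have $\|(J_\theta-J_{\hat\theta})\Sigma^{1/2}\|_{\rm HS}\le\kappa|\theta-\hat\theta|\sqrt{\operatorname{Tr}\Sigma}$. Minkowski's inequality then gives

$$\sqrt{\mathcal E_G}\le\sqrt{\operatorname{Tr}(G_{\hat\theta}\Sigma)}+\kappa\operatorname{Tr}\Sigma .$$

The second bound in (3) can be smaller by an arbitrary factor, as Section 3 shows.

### 4.2 The exact leading term in every dimension

For a fixed model and a shrinking posterior, the factor $\pi^2/4$ disappears and the bound becomes an equality.

**Theorem 2 (Small-variance expansion).** *Suppose that the Lipschitz constant of $\theta\mapsto T_\theta$ on $\{|\theta|\le R\}$ grows at most polynomially in $R$. Let $\hat\theta$ be a point of differentiability, let $\theta\sim\mathcal N(\hat\theta,\Sigma)$, and let $\|\Sigma\|_{\rm op}\to0$.*

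*(a) We always have $V_F\ge\operatorname{Tr}(H_{\hat\theta}\Sigma)-o(\|\Sigma\|_{\rm op})$.*

*(b) The expansion*

$$V_F=\operatorname{Tr}(H_{\hat\theta}\Sigma)+o(\|\Sigma\|_{\rm op}) \tag{4}$$

*holds for Lebesgue-almost every $\hat\theta$. It also holds whenever $\mu_{\hat\theta}$ has a density or $T_{\hat\theta}$ is injective.*

*(c) Suppose that (2) holds and that $J_{\hat\theta}e_i=(\nabla\psi_i+f_i)\circ T_{\hat\theta}$ for each $i$, where $\nabla\psi_i$ and $f_i$ are Lipschitz and $\nabla\cdot(f_i\mu_{\hat\theta})=0$. Then (4) holds with error $O(\|\Sigma\|_{\rm op}^{3/2})$.*

See Appendix D for the proof. Whenever (4) holds, the bound (1) is tight to leading order along $\Sigma=\sigma^2\Sigma_0$, with $\Sigma_0\succ0$, if and only if $G_{\hat\theta}=H_{\hat\theta}$.

Some exceptions in (b) are unavoidable. For $T_\theta(y)=\theta y$, $\nu=\mathcal N(0,1)$ and $\theta\sim\mathcal N(0,\sigma^2)$, we have $H_0=0$ but $V_F=\operatorname{Var}|\theta|=(1-2/\pi)\sigma^2$.

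### 4.3 Scalar and Gaussian outputs

Two model classes studied in [1], quantile models and affine Gaussian transport, admit smaller constants.

**Theorem 3 (Optimal constants for two model classes).** *Let the posterior be $\Sigma$-log-concave.*

*(a) If $d=1$, then $V_F\le\mathcal E_H$. The constant $1$ is optimal, and no monotonicity is required.*

*(b) If every $\mu_\theta$ is Gaussian, then $V_F\le2\mathcal E_H$. The constant $2$ is the best one valid in all dimensions.*

*(c) There is a model with $p=d=2$, Gaussian outputs and a Gaussian posterior for which $V_F>\mathcal E_H$.*

See Appendix E for the proof.

### 4.4 The projected transport kernel

Restore the conditioning input $x$ and set

$$\tilde k_\theta(x,x')=\sum_{i=1}^p\big\langle\Pi_\theta(x)J_\theta(x)e_i,\ \Pi_\theta(x')J_\theta(x')e_i\big\rangle .$$

This is a Gram kernel, hence positive semi-definite. Its diagonal is $\operatorname{Tr}H_\theta(x)$, and deleting the projections gives the tNTK. For $\Sigma=\sigma^2I$, Theorem 1 gives $V_F(x)\le\frac{\pi^2}{4}\sigma^2\,\mathbb E\,\tilde k_\theta(x,x)$ for all $\sigma$. Under Theorem 2(b), $V_F(x)/\sigma^2\to\tilde k_{\hat\theta}(x,x)$ as $\sigma\to0$.

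## 5 Discussion

The Wasserstein information matrix gives the Fréchet variance exactly for narrow posteriors, and controls it at every scale with optimal constant $\pi^2/4$. Our extremal models require $p,d\to\infty$. For a fixed $d\ge2$, Theorems 1 and 3 place the best constant in $(1,\pi^2/4]$, and we do not determine it.

Our results are theoretical. Evaluating $\tilde k$ requires a least-squares projection onto gradient fields, and we have not tested whether its accuracy justifies that cost in active learning.

---

# Supplementary Materials

- Appendix A collects the cited results and two lemmas on metric speed.
- Appendices B and C prove the inequality and its optimality in Theorem 1.
- Appendix D proves Theorem 2.
- Appendix E proves Theorem 3.

## A Background on Metric Speed

### A.1 Cited results

**(F1) Tangent velocities** [9, Theorems 1.1.2 and 8.3.1]. A Lipschitz curve $(\mu_t)$ in $\mathcal P_2(\mathbb R^d)$ has a metric derivative $|\mu'|(t)$ for a.e. $t$, and $W_2(\mu_s,\mu_t)\le\int_s^t|\mu'|$. It solves $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ for a Borel field $v_t$. For a.e. $t$, this field lies in the $L^2(\mu_t)$-closure of $\nabla C_c^\infty$ and has norm $|\mu'|(t)$.

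**(F2) Superposition** [9, Theorem 8.2.1]. If $f\in L^2(\mu;\mathbb R^d)$ and $\nabla\cdot(f\mu)=0$, there is a random absolutely continuous path $(\gamma_t)_{t\in[0,1]}$ with $\dot\gamma_t=f(\gamma_t)$ a.e. and $\gamma_t\sim\mu$ for every $t$.

**(F3) Caffarelli's theorem** [10]. An $I$-log-concave law is the image of $\mathcal N(0,I)$ under a $1$-Lipschitz map.

**(F4) Gaussian inequalities.** For independent standard Gaussian vectors $X,Y$ and locally Lipschitz real $f$, the Poincaré inequality reads $\mathbb E(f(X)-f(Y))^2\le2\,\mathbb E|\nabla f(X)|^2$. For $\eta=\mathcal N(c,\varepsilon^2I)$, Talagrand's inequality [11] gives $W_2^2(\rho,\eta)\le2\varepsilon^2\mathrm{KL}(\rho\|\eta)\le2\varepsilon^2\chi^2(\rho\|\eta)$.

**(F5) Matrix square roots** [12, 13]. For positive semi-definite $C,C'$,

$$W_2^2\big(\mathcal N(b,C),\mathcal N(b',C')\big)=|b-b'|^2+\min_{O\text{ orthogonal}}\|C^{1/2}-OC'^{1/2}\|_F^2 .$$

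For all square matrices $A,B$, we have $\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F$.

### A.2 Speed almost everywhere

The next lemma is a standard consequence of (F1). Its second part identifies Kirchheim's metric differential [14].

**Lemma 1.** *(i) If $t\mapsto Z_t\in L^2(\nu)$ is Lipschitz and $\mu_t=Z_t\#\nu$, then $|\mu'|(t)=\|\Pi_{Z_t}\dot Z_t\|$ for a.e. $t$.*

*(ii) For a.e. $\theta$, we have $W_2(\mu_{\theta+h},\mu_\theta)=\sqrt{h^\top H_\theta h}+o(|h|)$ as $h\to0$.*

*Proof.* Take $v_t$ from (F1). For each $\phi\in C_c^\infty$ and a.e. $t$,

$$\langle\nabla\phi\circ Z_t,\dot Z_t\rangle=\frac d{dt}\int\phi\,d\mu_t=\langle\nabla\phi\circ Z_t,v_t\circ Z_t\rangle .$$

Apply this to a countable family whose gradients are uniformly dense in $\nabla C_c^\infty$. Since $v_t\circ Z_t$ is in the range of $\Pi_{Z_t}$, we obtain $v_t\circ Z_t=\Pi_{Z_t}\dot Z_t$ for a.e. $t$. This proves (i).

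Fix $h$. By (i) on lines parallel to $h$ and Fubini's theorem, $W_2(\mu_{\theta+th},\mu_\theta)/|t|\to\|\Pi_\theta J_\theta h\|$ for a.e. $\theta$. Outside one null set, this holds for a countable dense set of unit vectors $h$. For small $t$ the quotients are uniformly Lipschitz in $h$, so the convergence is uniform on the unit sphere. ∎

### A.3 Speed at a prescribed point

At a prescribed singular measure, the initial speed is a more delicate matter; see Aussedat [15]. We need only the following two cases, which we prove for completeness. The Gaussian comparison in Step 3 follows an idea used in [16].

**Lemma 2.** *Let $Z,w\in L^2(\nu)$, $\mu=Z\#\nu$ and $\mu_t^w=(Z+tw)\#\nu$. If $w$ is a Borel function of $Z$, or if $\mu$ has a density, then*

$$\limsup_{t\downarrow0}\frac{W_2(\mu_t^w,\mu)}t\le\|\Pi_Zw\| .$$

*Proof.* The field $\Pi_Zw$ is a function of $Z$, and subtracting it from $w$ moves $\mu_t^w$ by at most $t\|\Pi_Zw\|$. So we may assume $\Pi_Zw=0$.

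**Step 1: Functions of $Z$.** If $w=f\circ Z$, then $\nabla\cdot(f\mu)=0$. Take $\gamma$ from (F2), and let $\tilde f$ be any Lipschitz field. Coupling $\gamma_0+tf(\gamma_0)$ with $\gamma_t$ gives

$$\begin{aligned}W_2(\mu_t^w,\mu)&\le\int_0^t\big(\mathbb E|f(\gamma_s)-f(\gamma_0)|^2\big)^{1/2}ds\\&\le2t\|f-\tilde f\|_{L^2(\mu)}+\tfrac{t^2}2\operatorname{Lip}(\tilde f)\,\|f\|_{L^2(\mu)}.\end{aligned} \tag{5}$$

Lipschitz fields are dense in $L^2(\mu)$, so the left side is $o(t)$.

**Step 2: Smoothing is negligible.** Now suppose that $\mu$ has a density, and let $\eta_\varepsilon$ be the density of $\mathcal N(0,\varepsilon^2I)$. For any probability density $q$, the plan $q(z)\eta_\varepsilon(z'-z)$ couples $q$ with $q*\eta_\varepsilon$. Its symmetric part $\min\{q(z),q(z')\}\eta_\varepsilon(z'-z)$ has equal marginals, so it can be replaced by a plan on the diagonal. With $X$ standard Gaussian, this gives

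$$W_2^2(q,q*\eta_\varepsilon)\le\varepsilon^2\,\mathbb E\big[|X|^2\|q-q(\cdot+\varepsilon X)\|_{L^1}\big]=o(\varepsilon^2).$$

If $v$ takes finitely many values, then $\mu_t^v$ is a finite mixture of translates of fixed densities, with fixed weights. Convexity of $W_2^2$ gives, for each fixed $L>0$,

$$W_2(\mu_t^v,\mu_t^v*\eta_{Lt})=o(t). \tag{6}$$

Replacing $v$ by $v'$ changes the left side by at most $2t\|v-v'\|$. Hence (6) holds for all $v\in L^2(\nu)$.

**Step 3: Passing to the conditional mean.** We claim that $W_2(\mu_t^v,\mu_t^{\bar v})=o(t)$ for every $v\in L^2(\nu)$, where $\bar v=\mathbb E_\nu[v\mid Z]$. By approximation we may assume that $v$ is bounded, so that $|v-\bar v|\le M$ for some $M$.

Condition on $Z$, and let $D,D'$ be independent copies of $v-\bar v$. After smoothing by $\eta_{Lt}$, we are comparing a Gaussian with its convolution by the law of $tD$. Since $\mathbb E\langle D,D'\rangle=0$, the $\chi^2$-divergence of the latter from the former is

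$$\mathbb E\,e^{\langle D,D'\rangle/L^2}-1\le e^{M^2/L^2}-1-M^2/L^2 .$$

By (F4), convexity of $W_2^2$, and (6) applied to $v$ and $\bar v$,

$$\limsup_{t\downarrow0}t^{-2}W_2^2(\mu_t^v,\mu_t^{\bar v})\le2L^2\big(e^{M^2/L^2}-1-M^2/L^2\big).$$

Letting $L\to\infty$ proves the claim. Finally, $\Pi_Z\bar w=\Pi_Zw=0$, so Step 1 applies to $\bar w$. ∎

## B Proof of Theorem 1(a)

**Step 1: Reduction to a standard Gaussian.** Let $X,Y$ be independent with law $\mathcal N(0,I_p)$. By (F3), the posterior is the law of $S(X)$, where $S=\Sigma^{1/2}S_0$ and $S_0$ is $1$-Lipschitz. Hence $DS\,DS^\top\preceq\Sigma$ almost everywhere.

Put $F(\xi)=T_{S(\xi)}$. Because the posterior has a density, the chain rule $DF(\xi)=J_{S(\xi)}DS(\xi)$ holds for a.e. $\xi$. Therefore

$$\mathbb E\|DF(X)\|_{\rm HS}^2\le\mathcal E_G,\qquad\mathbb E\|\Pi_{F(X)}DF(X)\|_{\rm HS}^2\le\mathcal E_H. \tag{7}$$

**Step 2: The bound by $\mathcal E_G$.** Assume $\mathcal E_G<\infty$. Apply the Poincaré inequality to the coordinates of $F$ in an orthonormal basis of $L^2(\nu)$ and sum. This gives $\mathbb E\|F(X)-F(Y)\|^2\le2\mathcal E_G$, so $F(X)$ is square integrable. The choice $\rho=(\mathbb EF(X))\#\nu$ yields

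$$V_F\le\mathbb E\|F(X)-\mathbb EF(X)\|^2\le\mathcal E_G .$$

**Step 3: The bound by $\mathcal E_H$.** Following [6], let $X_t=X\cos t+Y\sin t$. For each $t$, the vectors $X_t$ and $\dot X_t$ are independent standard Gaussians. By Fubini's theorem, almost surely $F$ is differentiable at $X_t$ for a.e. $t$. Lemma 1(i) and the Cauchy–Schwarz inequality give

$$W_2^2(\mu_{S(X)},\mu_{S(Y)})\le\frac\pi2\int_0^{\pi/2}\|\Pi_{F(X_t)}DF(X_t)\dot X_t\|^2\,dt .$$

By independence and (7), the integrand has expectation at most $\mathcal E_H$. Taking $\rho=\mu_{S(Y)}$ and averaging over $Y$, we conclude that

$$V_F\le\mathbb E\,W_2^2(\mu_{S(X)},\mu_{S(Y)})\le\frac{\pi^2}4\mathcal E_H. \qquad∎$$

## C Proof of Theorem 1(b)

We encode a point of the sphere $S^p$ in a long product of nearly orthogonal matrices, and randomize the factorization. The posterior will concentrate near an equator, whose typical point is at distance about $\pi/2$ from any fixed point of the sphere.

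### Part 1: The model

Write $\mathbb R^{p+1}=\mathbb Re\oplus\mathbb R^p$, with $e$ a unit vector orthogonal to $\mathbb R^p$. For an integer $n$, set

$$\Omega_\theta=\theta e^\top-e\theta^\top,\qquad M_\theta=I+\Omega_\theta/n .$$

Let $\nu$ be the law of $g=(g_0,\dots,g_{n-1})$, whose entries are independent. The matrix $g_0$ is Haar distributed on the stabilizer of $e$ in $O(p+1)$, and the others are Haar distributed on $O(p+1)$. Put $g_n=I$ and define

$$T_\theta(g)=\sqrt{n/2}\,\big(g_kM_\theta g_{k-1}^\top\big)_{k=1}^n .$$

The output space consists of $n$-tuples of matrices with the Frobenius norm, so $d=n(p+1)^2$. The model is affine in $\theta$. Since $\|\Omega_h\|_F^2=2|h|^2$, we have $G_\theta=I$.

Take $\theta\sim\mathcal N(0,\frac{\pi^2}{4p}I)$, so that $\mathcal E_G=\pi^2/4$. Write $\theta=ru$ with $r=|\theta|$. As $p\to\infty$, $r\to\pi/2$ in probability.

### Part 2: Upper bound on the information matrix

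**Invisible velocities.** Let $a_0,\dots,a_n$ be antisymmetric matrices with $a_0e=0$ and $a_n=0$. The substitution $g_k\mapsto g_k\exp(ta_k)$ preserves $\nu$. Differentiating $\int\phi(T_\theta)\,d\nu$ along this substitution at $t=0$ shows that the field

$$\sqrt{n/2}\,\big(g_k(a_kM_\theta-M_\theta a_{k-1})g_{k-1}^\top\big)_{k=1}^n$$

lies in the kernel of $\Pi_\theta$. Subtracting it from $J_\theta h$ gives

$$h^\top H_\theta h\le\frac n2\sum_{k=1}^n\Big\|\frac{\Omega_h}n-a_kM_\theta+M_\theta a_{k-1}\Big\|_F^2. \tag{8}$$

**Choice of the matrices.** Fix $\theta\ne0$ and a unit vector $h\in\mathbb R^p$ orthogonal to $\theta$. Identify the plane spanned by $e,u$ with $\mathbb C$, through $e\leftrightarrow1$ and $u\leftrightarrow i$. On this plane, $M_\theta$ and $M_\theta^\top$ act as multiplication by $\lambda=1+ir/n$ and by $\bar\lambda$. Both matrices fix $h$. Define

$$c=\frac{\sin r}r,\qquad\zeta(t)=-\exp(irt)\int_t^1\big(\exp(-irs)-c\big)\,ds .$$

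Direct calculation gives

$$\zeta(1)=0,\qquad\operatorname{Re}\zeta(0)=0,\qquad1-\zeta'(t)+ir\zeta(t)=c\exp(irt). \tag{9}$$

Let $w_k=\zeta(k/n)$, regarded as a real vector in the plane, and put $a_k=hw_k^\top-w_kh^\top$. The first two identities in (9) give $a_n=0$ and $a_0e=0$.

**Evaluation.** The $k$-th matrix in (8) equals $h\alpha_k^\top-\beta_kh^\top$, where

$$\alpha_k=\tfrac1n-\bar\lambda w_k+w_{k-1},\qquad\beta_k=\tfrac1n-w_k+\lambda w_{k-1}.$$

Since $h$ is orthogonal to the plane, its squared norm is $|\alpha_k|^2+|\beta_k|^2$. By Taylor's formula and (9), both $\alpha_k$ and $\beta_k$ equal $\frac cn\exp(irk/n)+O_r(n^{-2})$, uniformly in $k$. Hence $h^\top H_\theta h\le c^2+O_r(1/n)$.

There are $p-1$ orthonormal choices of $h$. In the remaining direction we use $H_\theta\preceq I$, which also justifies the reverse Fatou lemma. Thus

$$\limsup_{n\to\infty}\mathcal E_H\le\frac{\pi^2}{4p}\Big(1+(p-1)\,\mathbb E\frac{\sin^2r}{r^2}\Big). \tag{10}$$

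### Part 3: Lower bound on the Fréchet variance

A competing barycenter can be any measure on $\mathbb R^d$, so we associate a point of the sphere with every possible output. Write $z=\sqrt{n/2}\,(A_1,\dots,A_n)$. Let $Q_k=A_k(A_k^\top A_k)^{-1/2}$ if $A_k$ is invertible, and $Q_k=I$ otherwise. Define the Borel map

$$s(z)=Q_n\cdots Q_1e\in S^p,$$

and write $\angle$ for geodesic distance on $S^p$.

**Step 1: An almost-contraction.** We claim that, for $n>2\pi^2$, there are constants $c_n\ge1$ with $c_n\to1$ such that

$$\angle\big(s(z),\,U_n\cdots U_1e\big)\le c_n|z-U| \tag{11}$$

for all $z$ and all $U=\sqrt{n/2}\,(U_1,\dots,U_n)$ with each $U_k$ orthogonal.

This is trivial if $|z-U|\ge\pi$. Otherwise $\|A_k-U_k\|_F\le\delta:=\pi\sqrt{2/n}<1$ for each $k$. Then $A_k=Q_kP_k$ with $P_k$ symmetric and $P_k\succeq(1-\delta)I$. Put $D_k=Q_k-U_k$. The symmetric part of $I-U_k^\top Q_k$ is $\frac12D_k^\top D_k$, so

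$$\langle D_k,A_k\rangle_F=\tfrac12\operatorname{Tr}(D_k^\top D_kP_k)\ge\tfrac{1-\delta}2\|D_k\|_F^2,\qquad\langle D_k,U_k\rangle_F=-\tfrac12\|D_k\|_F^2 .$$

Subtracting and applying Cauchy–Schwarz, we obtain

$$\|D_k\|_F\le\frac{\|A_k-U_k\|_F}{1-\delta/2}\le2\delta<2 .$$

In particular, $-1$ is not an eigenvalue of the orthogonal matrix $U_k^\top Q_k$. Its eigenvalues other than $1$ therefore occur in conjugate pairs, which gives $\|D_k\|_{\rm op}\le\|D_k\|_F/\sqrt2$. For every unit vector $v$,

$$\angle(Q_kv,U_kv)\le2\arcsin\big(\|D_k\|_{\rm op}/2\big)\le\frac{c_n}{\sqrt2}\|A_k-U_k\|_F,\qquad c_n:=\frac{\arcsin\delta}{\delta(1-\delta/2)} .$$

Replace the factors $Q_k$ by $U_k$ one at a time. Orthogonal maps preserve $\angle$, so the left side of (11) is at most

$$\frac{c_n}{\sqrt2}\sum_k\|A_k-U_k\|_F\le c_n\Big(\frac n2\sum_k\|A_k-U_k\|_F^2\Big)^{1/2}=c_n|z-U| .$$

**Step 2: Application to the model.** Choose $U_k=g_k\exp(\Omega_\theta/n)g_{k-1}^\top$. The product telescopes:

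$$U_n\cdots U_1e=\exp(\Omega_\theta)e=(\cos r)e+(\sin r)u=:s_\theta .$$

Moreover, $|\exp(ir/n)-1-ir/n|\le r^2/(2n^2)$ implies $|U-T_\theta(g)|\le r^2/(2n)$. Hence, for all $z$, $g$ and $\theta$,

$$\angle(s(z),s_\theta)\le c_n\Big(|z-T_\theta(g)|+\frac{r^2}{2n}\Big).$$

Let $\rho\in\mathcal P_2(\mathbb R^d)$ be arbitrary. Apply Minkowski's inequality, first under an optimal coupling of $\rho$ and $\mu_\theta$, and then in $\theta$. This gives

$$\Big(\int\mathbb E\,\angle^2(s(z),s_\theta)\,d\rho(z)\Big)^{1/2}\le c_n\Big(\big(\mathbb E\,W_2^2(\mu_\theta,\rho)\big)^{1/2}+\frac{(\mathbb E\,r^4)^{1/2}}{2n}\Big). \tag{12}$$

**Step 3: The variance on the sphere.** For $\alpha\in[0,\pi]$ we have $\alpha^2\ge\pi^2/4-\pi\cos\alpha$. Indeed, with $t=\pi/2-\alpha$, this reads $t^2\ge\pi(t-\sin t)$. That is clear for $t\le0$, and follows from $t-\sin t\le t^3/6$ for $0\le t\le\pi/2$.

By symmetry, $\mathbb E\,s_\theta=(\mathbb E\cos r)e$. Therefore $\mathbb E\,\angle^2(s,s_\theta)\ge\pi^2/4-\pi|\mathbb E\cos r|$ for every $s\in S^p$. Insert this in (12) and take the infimum over $\rho$:

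$$\liminf_{n\to\infty}V_F\ge\frac{\pi^2}4-\pi|\mathbb E\cos r|. \tag{13}$$

### Part 4: Conclusion

As $p\to\infty$, the right sides of (10) and (13) tend to $1$ and $\pi^2/4$. Given $\varepsilon>0$, we choose first $p$ and then $n$ so that

$$\mathcal E_G=\frac{\pi^2}4,\qquad\mathcal E_H\le1+\varepsilon,\qquad V_F\ge(1-\varepsilon)\frac{\pi^2}4 .$$

Let $m=\min\{b,\pi^2a/4\}$, and multiply the outputs by $\tau$, where $\tau^2=4m/(\pi^2(1+\varepsilon))$. All three quantities are multiplied by $\tau^2$. The resulting model has $\mathcal E_G\le b$, $\mathcal E_H\le a$ and $V_F\ge m(1-\varepsilon)/(1+\varepsilon)$. Together with part (a), this proves the claim. ∎

## D Proof of Theorem 2

Write $Z=T_{\hat\theta}$ and $\xi=\theta-\hat\theta$, and omit the subscript $\hat\theta$ from $J$, $\Pi$, $H$ and $\mu$. We use the following consequence of $\xi=\Sigma^{1/2}X$ and dominated convergence. If $R(h)$ has polynomial growth and is $o(|h|^2)$ at zero, then $\mathbb E\,R(\xi)=o(\|\Sigma\|_{\rm op})$. If it is $O(|h|^3)$ at zero, then $\mathbb E\,R(\xi)=O(\|\Sigma\|_{\rm op}^{3/2})$.

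**Step 1: A lower bound valid for every barycenter.** We use potentials that average to zero, as in barycenter duality [17]. Let $\psi_1,\dots,\psi_p$ have Lipschitz gradients. Set $\psi_h=\sum_ih_i\psi_i$, and choose $L$ with $\operatorname{Lip}(\nabla\psi_h)\le L|h|$. Taylor's formula and Young's inequality give

$$(1+L|h|)\,|z-z'|^2\ge2\psi_h(z)-2\psi_h(z')-|\nabla\psi_h(z)|^2 .$$

Consequently, for every $\rho\in\mathcal P_2(\mathbb R^d)$,

$$W_2^2(\mu_{\hat\theta+h},\rho)\ge\Phi(h)+\frac{2\int\psi_h\,d(\mu-\rho)}{1+L|h|},$$

where

$$\Phi(h)=\frac{2\int\psi_h\,d(\mu_{\hat\theta+h}-\mu)-\int|\nabla\psi_h|^2d\mu_{\hat\theta+h}}{1+L|h|}.$$

The term involving $\rho$ is odd in $h$, so it has mean zero at $h=\xi$. Thus $V_F\ge\mathbb E\,\Phi(\xi)$.

**Step 2: Proof of (a).** By truncation and mollification, $\nabla\psi_h\circ Z$ lies in the range of $\Pi$. Let $\Delta_h=T_{\hat\theta+h}-Z$. Then

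$$\int\psi_h\,d(\mu_{\hat\theta+h}-\mu)=\langle\nabla\psi_h\circ Z,\Delta_h\rangle+O(|h|\,\|\Delta_h\|^2),$$

and $\|\nabla\psi_h\circ T_{\hat\theta+h}-\nabla\psi_h\circ Z\|\le L|h|\,\|\Delta_h\|$. Hence $\Phi$ has polynomial growth. Completing the square gives, near zero,

$$\Phi(h)=h^\top Hh-\|\nabla\psi_h\circ Z-\Pi Jh\|^2+O\big(|h|\,\|\Delta_h-Jh\|+|h|^3\big). \tag{14}$$

Choose $\psi_i\in C_c^\infty$ with $\|\nabla\psi_i\circ Z-\Pi Je_i\|\le\delta$. Since $\|\Delta_h-Jh\|=o(|h|)$,

$$V_F\ge\operatorname{Tr}(H\Sigma)-p\delta^2\|\Sigma\|_{\rm op}-o(\|\Sigma\|_{\rm op}).$$

As $\delta>0$ is arbitrary, (a) follows.

**Step 3: Proof of (b).** Since $V_F\le\mathbb E\,W_2^2(\mu_{\hat\theta+\xi},\mu)$, it suffices to show that

$$W_2(\mu_{\hat\theta+h},\mu)\le\|\Pi Jh\|+o(|h|). \tag{15}$$

For a.e. $\hat\theta$, this is Lemma 1(ii). If $Z$ is injective, it has a Borel left inverse, so each $Jh$ is a Borel function of $Z$. In that case, and also when $\mu$ has a density, Lemma 2 applies to $w=Jh$.

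The quotients $W_2((Z+tJh)\#\nu,\mu)/t$ are $\|J\|_{\rm op}$-Lipschitz in $h$, so the bound of Lemma 2 is uniform over unit vectors $h$. Together with $\|\Delta_h-Jh\|=o(|h|)$, this gives (15).

**Step 4: Proof of (c).** For the given potentials, $\Pi Jh=\nabla\psi_h\circ Z$. By (2), $\|\Delta_h-Jh\|\le\kappa|h|^2/2$. Thus (14) becomes $\Phi(h)=h^\top Hh+O(|h|^3)$, which gives the lower bound.

For the upper bound, let $f_h=\sum_ih_if_i$, and apply (5) with $t=1$ and $f=\tilde f=f_h$:

$$W_2(\mu_{\hat\theta+h},\mu)\le\tfrac\kappa2|h|^2+\|\Pi Jh\|+\tfrac12\operatorname{Lip}(f_h)\|f_h\|_{L^2(\mu)}=\|\Pi Jh\|+O(|h|^2).$$

Squaring and taking expectations completes the proof. ∎

## E Proof of Theorem 3

**Step 1: The upper bounds.** Suppose that a second model $\widetilde T$ predicts the same measures and satisfies

$$\|\widetilde T_\theta-\widetilde T_{\theta'}\|^2\le K\,W_2^2(\mu_\theta,\mu_{\theta'}). \tag{16}$$

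Then $\widetilde T$ is locally Lipschitz, and Lemma 1(ii) gives $\widetilde G_\theta\preceq KH_\theta$ almost everywhere. Theorem 1(a), applied to $\widetilde T$, yields $V_F\le K\mathcal E_H$.

For $d=1$, the quantile functions of $\mu_\theta$ on $(0,1)$ satisfy (16) with $K=1$. The model $T_\theta(y)=y+\theta$ with a Gaussian posterior gives equality, which proves (a).

For $\mu_\theta=\mathcal N(b_\theta,C_\theta)$, take $\widetilde T_\theta(y)=b_\theta+C_\theta^{1/2}y$ with a standard Gaussian base. Applying (F5) with $A=C_\theta^{1/2}$ and $B=OC_{\theta'}^{1/2}$ gives (16) with $K=2$.

**Step 2: An anticommuting model.** Let $\Gamma_1,\dots,\Gamma_p$ be real symmetric $d\times d$ matrices with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$. For $p=d=2$, we use

$$P=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For general $p$, we use the Jordan–Wigner matrices $\Gamma_i=P^{\otimes(i-1)}\otimes Q\otimes I_2^{\otimes(p-i)}$, with $d=2^p$. Write $\Gamma_h=\sum_ih_i\Gamma_i$, so that $\Gamma_h^2=|h|^2I$. Set

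$$\nu=\mathcal N(0,I/d),\qquad T_\theta(y)=(I+\Gamma_\theta)y,\qquad\theta=ru\sim\mathcal N(0,\sigma^2I),\quad r=|\theta| .$$

For a unit vector $h\perp u$, the matrix $N=\Gamma_u\Gamma_h$ is antisymmetric and orthogonal. Rotation invariance of $\nu$ implies that the field $y\mapsto(I+\Gamma_\theta)Ny=(N+r\Gamma_h)y$ lies in the kernel of $\Pi_\theta$. Subtracting $r/(1+r^2)$ times this field from $J_\theta h$ gives

$$h^\top H_\theta h\le\frac{\|\Gamma_h-rN\|_F^2}{d(1+r^2)^2}=\frac1{1+r^2}.$$

Since $G_\theta=I$, it follows that

$$\mathcal E_H\le\sigma^2\Big(1+(p-1)\,\mathbb E\frac1{1+r^2}\Big). \tag{17}$$

**Step 3: Its Fréchet variance.** Let $\tilde\theta=\theta/\max\{1,r\}$ and $M=I+\Gamma_{\tilde\theta}$. Then $M\succeq0$ and $\mathbb E\,M=I$. From $(z-y)^\top M(z-y)\ge0$, we get

$$|z-My|^2\ge z^\top(I-M)z+y^\top(M^2-M)y .$$

Every coupling of $\rho$ and $\mu_{\tilde\theta}$ lifts to a coupling of $\rho$ and $\nu$. Integrate the last inequality and average over $\theta$, using $M^2-M=\Gamma_{\tilde\theta}+|\tilde\theta|^2I$. This gives $\mathbb E\,W_2^2(\mu_{\tilde\theta},\rho)\ge\mathbb E|\tilde\theta|^2$ for every $\rho$.

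Now $W_2(\mu_\theta,\mu_{\tilde\theta})\le(r-1)_+$ and $|\tilde\theta|=r-(r-1)_+$. Two applications of Minkowski's inequality yield

$$\sqrt{V_F}\ge\sigma\sqrt p-2\big(\mathbb E(r-1)_+^2\big)^{1/2}. \tag{18}$$

**Step 4: Conclusion.** Take $\sigma^2=1/p$ and let $p\to\infty$, so that $r\to1$ in $L^2$. By (17) and (18), $\limsup\mathcal E_H\le1/2$ and $\liminf V_F\ge1$. The constant $2$ in (b) is therefore optimal.

For (c), take $p=d=2$ and let $\sigma\to0$. The tail term in (18) decays faster than any power of $\sigma$, so $V_F\ge2\sigma^2-O(\sigma^6)$. On the other hand, (17) gives $\mathcal E_H\le2\sigma^2-2\sigma^4+O(\sigma^6)$. Hence $V_F>\mathcal E_H$ for all sufficiently small $\sigma>0$. ∎
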